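# Derogatory matrices and a packing inequality for pseudospectra

Claude

*Autonomous unpublished manuscript*

The criss-cross algorithm for the $\epsilon$-pseudospectral abscissa computes imaginary eigenvalues of Hamiltonian matrices, and discards those that come from a singular value other than the smallest. For a generic $n$-by-$n$ matrix $A$, some vertical line yields such an eigenvalue exactly when $\epsilon$ is at least the 2-norm distance from $A$ to the complex derogatory matrices. We show that the maximum of this distance over $\|A\|\leqslant1$ is asymptotic to $\sqrt{2/n}$. More generally we find, asymptotically as $n/p\to\infty$, the largest distance to a matrix with an eigenvalue of geometric multiplicity greater than $p$, relative to any unitarily invariant norm of $A$. Underlying these results is a packing inequality: counted with multiplicity, the $\epsilon$-pseudospectrum has area at least $\pi n\epsilon^2/2$, and the constant $1/2$ is best possible.

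*Keywords:* pseudospectrum; derogatory matrix; matrix nearness; Hamiltonian matrix; majorization; disc packing.

## 1. Introduction

The $\epsilon$-pseudospectrum of an $n$-by-$n$ matrix $A$ consists of the complex numbers $z$ for which $A-zI$ has a singular value no larger than $\epsilon$. The criss-cross algorithm of Burke *et al.* (2003) finds its rightmost point by slicing it along lines. Following Byers (1988), each vertical search uses a Hamiltonian matrix to locate all points of a line where *some* singular value equals $\epsilon$. It then discards the points where that singular value is not the smallest.

How large can $\epsilon$ be before there is something to discard on some line? For generic $A$, the threshold is the distance from $A$ to the *derogatory* matrices, those with two independent eigenvectors for one eigenvalue (see Section 2). This distance is the case $p=1$ of

$$d_p(A)=\min\{\|X-A\| : X\in\mathbf C^{n\times n}\text{ has an eigenvalue of geometric multiplicity}>p\},$$

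where $1\leqslant p<n$ and $\|\cdot\|$ is the 2-norm. Our question is therefore how far a matrix of given size can be from the derogatory matrices.

For normal matrices this is a classical problem. The number $d_1(A)$ is half the least distance between two eigenvalues, so maximizing it over $\|A\|\leqslant 1$ means packing $n$ equal discs with centres in the unit disc. By Thue's theorem the optimal density is $\pi/\sqrt{12}$ (see Rogers, 1964), so the maximum is about $0.952/\sqrt n$ for large $n$.

For other matrices, crowding of eigenvalues does not settle the matter. Merging two close eigenvalues usually produces only one eigenvector. Indeed, all eigenvalues of a nilpotent Jordan block are zero, yet a nearby matrix can have two independent eigenvectors only for an eigenvalue near the unit circle.

A singular value formula for $d_p(A)$ is well known (see Gracia *et al.*, 1999), and the associated pseudospectra of higher geometric multiplicity were studied by Armentia *et al.* (2012). Noferini & Poloni (2026) survey matrix nearness problems. We know of no published bound on $d_1(A)/\|A\|$, valid for all matrices, that tends to zero with $n$. Areas of pseudospectra are used to control eigenvalue conditioning (Banks *et al.*, 2021; Shah, 2025), but the emphasis there is on upper bounds. The standard lower bound, from the $\epsilon$-discs about the eigenvalues, gives only $\pi\epsilon^2$ for a nilpotent matrix.

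The closest relative of our work lies in gauge theory. Vafa & Witten (1984) bound the eigenvalues of Dirac operators from above, uniformly in the gauge field. The singular values of $A-zI$ are the band functions of a planar Dirac operator with a constant gauge field, so our area inequality is of their type, with the sharp constant. We do not use their index argument.

We prove here that for every unitarily invariant norm $|||\cdot|||$,

$$\max_{A\neq0}\frac{d_p(A)}{|||A|||}=(1+o(1))\,\frac{\sqrt{2p}}{|||R_n|||},\qquad R_n=\operatorname{diag}\big(\sqrt0,\sqrt1,\ldots,\sqrt{n-1}\big),\tag{1.1}$$

as $n/p\to\infty$, uniformly over the norms. For the 2-norm, the Frobenius norm and the trace norm, the right-hand side is asymptotic respectively to

$$\sqrt{\frac{2p}{n}},\qquad \frac{2\sqrt p}{n},\qquad 3\sqrt{\frac{p}{2n^3}}.$$

Thus, once non-normal matrices are admitted, the optimal packing density rises from $\pi/\sqrt{12}$ to exactly $2$. The upper bound in (1.1) follows from a majorization inequality valid for all $n$ and $p$. A single family of real nilpotent matrices gives the lower bound for all the norms at once.

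## 2. Cross-sections with multiplicity

Fix $A$ and $\epsilon>0$. For complex $z$, write $T=zI-A$, and list the singular values of $T$ in *increasing* order:

$$\sigma_1(z)\leqslant\sigma_2(z)\leqslant\cdots\leqslant\sigma_n(z).$$

Let $N(z)$ be the number of these that are less than $\epsilon$. The *strict pseudospectrum* is the open set where $N\geqslant1$, and we regard $N(z)$ as the multiplicity of the point $z$. This set lies in the disc $|z|<\|A\|+\epsilon$.

The distance from $T$ to the matrices of nullity greater than $p$ is $\sigma_{p+1}(z)$. Hence

$$d_p(A)=\min_{z\in\mathbf C}\sigma_{p+1}(z),\tag{2.1}$$

and $N\leqslant p$ everywhere if and only if $\epsilon\leqslant d_p(A)$.

The vertical search at a real abscissa $x$ computes the imaginary eigenvalues of

$$H(x)=\begin{bmatrix}xI-A^*&\epsilon I\\-\epsilon I&A-xI\end{bmatrix}.$$

With $z=x+\mathrm iy$, the null vectors of $H(x)-\mathrm iyI$ are the pairs $(u,-v)$ satisfying $Tv=\epsilon u$ and $T^*u=\epsilon v$. So the geometric multiplicity of $\mathrm iy$ as an eigenvalue of $H(x)$ equals the number of indices $j$ with $\sigma_j(z)=\epsilon$.

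LEMMA 2.1 (nothing to discard) For $n\geqslant2$, the following are equivalent:

(a) $\epsilon<d_1(A)$;

(b) for every real $x$ and every imaginary eigenvalue $\mathrm iy$ of $H(x)$, the smallest singular value of $A-(x+\mathrm iy)I$ is simple and equal to $\epsilon$.

*Proof.* If (a) holds, then $\sigma_j>\epsilon$ everywhere for $j\geqslant2$, which gives (b). If (a) fails, the continuous function $\sigma_2$ has minimum at most $\epsilon$ and is unbounded. It therefore equals $\epsilon$ at some point, and (b) fails there. □

As Burke *et al.* (2003) observe, for generic $A$ the singular values of $T$ are simple for all $z$. For such $A$, condition (b) says exactly that no vertical line yields an eigenvalue to discard. Note that the lemma concerns all vertical lines, whether or not a particular run of the algorithm visits them.

If $A$ is normal, then $N(z)$ counts the eigenvalues at distance less than $\epsilon$ from $z$. Writing $\mathrm d^2z$ for area measure, we then have

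$$\int N(z)\,\mathrm d^2z=\pi n\epsilon^2.$$

Since non-normality enlarges pseudospectra, one might expect this to be a lower bound for all matrices. It is not. Let $\epsilon=1$, and let $A$ be $\sqrt{32/27}$ times the nilpotent Jordan block of order three. Then

$$\det(T^*T-I)=\big(|z|^2-\tfrac19\big)^2\big(|z|^2-\tfrac{25}9\big).$$

Thus $N=0$ for $|z|>5/3$, and $N$ is odd almost everywhere in the disc $|z|<5/3$. Since $\|T\|>1$, the value $N=3$ is impossible. The integral of $N$ is therefore $25\pi/9$, which is less than $3\pi$.

## 3. The packing inequality

To see how much area can be lost, we spread the eigenvalues of $A$ into a density that $N$ controls. Set $\eta=\epsilon/\sqrt2$, and define

$$\ell(\sigma)=\frac1{\eta^2}\int_0^{\eta^2}\log\max\{\sigma,\sqrt t\}\,\mathrm dt,\qquad U(z)=\sum_{j=1}^n\ell(\sigma_j(z)).$$

The function $U$ is continuous and satisfies

$$U(z)\leqslant\sum_{j=1}^n\log\max\{\sigma_j(z),\eta\}.\tag{3.1}$$

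It equals $\log|\det T|$ wherever $\sigma_1(z)\geqslant\eta$. For normal $A$, it is the logarithmic potential of unit masses spread uniformly over discs of radius $\eta$ about the eigenvalues.

The next proof uses the inner products between all left and right singular vectors. The product for the smallest singular value is the quantity $u^*v$ that defines regularity in Burke *et al.* (2003). The calculation parallels the familiar one for the Laplacian of $\log\det(T^*T+tI)$; see for example Haagerup & Schultz (2007).

LEMMA 3.1 (bounded density) In the sense of distributions, $\Delta U=2\pi\mu$, where $\mu$ is a measurable function that vanishes wherever $\sigma_1(z)\geqslant\eta$ and satisfies

$$0\leqslant\mu(z)\leqslant\frac{2}{\pi\epsilon^2}\,N(z).$$

*Proof.* Take a smooth function $\chi:[0,\infty)\to[0,1]$ that equals one near zero and vanishes on $[\eta^2,\infty)$. Define

$$F(s)=\int_0^\infty\chi(t)\log\max\{s,t\}\,\mathrm dt,\qquad \psi(s)=\int_0^s\chi(t)\,\mathrm dt.$$

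The derivative $g=F'$ satisfies $sg(s)=\psi(s)$. In particular $g=1$ near zero, so $F$ extends to a smooth function on $\mathbf R$.

At a given point $z$, choose orthonormal bases with $Tv_j=\sigma_ju_j$, and set

$$s_j=\sigma_j^2,\qquad c_{jk}=|v_j^*u_k|^2.$$

The matrix $(c_{jk})$ is doubly stochastic. The Wirtinger derivatives of $T^*T$ are $\partial(T^*T)=T^*$ and $\bar\partial(T^*T)=T$, so

$$\partial\operatorname{tr}F(T^*T)=\operatorname{tr}\big(g(T^*T)\,T^*\big).$$

By the Daleckii–Krein formula (Bhatia, 1997, Chapter V), the derivative of the matrix function $g$ at $T^*T$ acts, in the basis $(v_j)$, by entrywise multiplication with the divided differences $g[s_j,s_k]$. Hence

$$\begin{aligned}\bar\partial\partial\operatorname{tr}F(T^*T)&=\sum_jg(s_j)+\sum_{j,k}g[s_j,s_k]\,|v_j^*Tv_k|^2\\&=\sum_{j,k}c_{jk}\big(g(s_j)+s_k\,g[s_j,s_k]\big)\\&=\sum_{j,k}c_{jk}\,\psi[s_j,s_k]\\&=\sum_{j,k}c_{jk}\int_0^1\chi\big((1-\theta)s_j+\theta s_k\big)\,\mathrm d\theta.\end{aligned}$$

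Now let $\chi$ increase, along a sequence, to the indicator function of $[0,\eta^2)$. Then $\operatorname{tr}F(T^*T)$ converges locally uniformly to $2\eta^2U$. The last expression above converges pointwise and boundedly to

$$w(z)=\sum_{j,k}c_{jk}\,m_{jk},$$

where $m_{jk}$ is the length of the set

$$\{\theta\in[0,1]:(1-\theta)s_j+\theta s_k<\epsilon^2/2\}.$$

Since $\Delta=4\bar\partial\partial$, we obtain $\Delta U=2\pi\mu$ with $\mu=2w/(\pi\epsilon^2)$. Clearly $w\geqslant0$, and $w=0$ when $\sigma_1\geqslant\eta$.

It remains to prove $w\leqslant N$. Let $\iota_j=1$ if $s_j<\epsilon^2$, and $\iota_j=0$ otherwise. We claim that

$$m_{jk}\leqslant\tfrac12(\iota_j+\iota_k).$$

This is clear when $\iota_j=\iota_k$. Otherwise we may assume by symmetry that $s_k\geqslant\epsilon^2$, and then every $\theta$ in the set above is less than $1/2$. Multiplying the claim by $c_{jk}$ and summing gives $w\leqslant\sum_j\iota_j=N$. □

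THEOREM 3.2 (packing inequality) Let $\Omega$ be a union of connected components of the strict pseudospectrum, containing $k$ eigenvalues of $A$ counted with algebraic multiplicity. Then $\int_\Omega\mu\,\mathrm d^2z=k$, and

$$\int_\Omega N(z)\,\mathrm d^2z\geqslant\tfrac12\pi k\epsilon^2.$$

In particular, the integral of $N$ over the plane is at least $\pi n\epsilon^2/2$.

*Proof.* Denote the eigenvalues by $\lambda_1,\ldots,\lambda_n$. The compact set $E=\{z:\sigma_1(z)\leqslant\eta\}$ lies in the strict pseudospectrum, so $E\cap\Omega$ and $E\setminus\Omega$ are disjoint compact sets. The integrable function $U-\log|\det T|$ vanishes outside $E$, and

$$\Delta\big(U-\log|\det T|\big)=2\pi\Big(\mu-\sum_j\delta_{\lambda_j}\Big).$$

Apply both sides to a test function equal to one near $E\cap\Omega$ and to zero near $E\setminus\Omega$. The left-hand side gives zero, so $\int_\Omega\mu\,\mathrm d^2z=k$. Lemma 3.1 (bounded density) now gives the inequality. □

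We will also need the representation

$$U(z)=\int\log|z-\zeta|\,\mu(\zeta)\,\mathrm d^2\zeta.\tag{3.2}$$

To verify it, note that the two sides are continuous and have the same Laplacian. Since $\mu$ has mass $n$, both equal $n\log|z|+o(1)$ at infinity. Their difference is thus a harmonic function tending to zero, and so vanishes.

COROLLARY 3.3 (imaginary eigenvalues) For some real $x$, the Hamiltonian matrix $H(x)$ has at least $n\epsilon^2/(\|A\|+\epsilon)^2$ imaginary eigenvalues, counted with multiplicity.

*Proof.* Since $N$ vanishes outside a disc of radius $\|A\|+\epsilon$, Theorem 3.2 (packing inequality) gives a point $z=x+\mathrm iy$ with

$$N(z)\geqslant\frac{n\epsilon^2}{2(\|A\|+\epsilon)^2}.$$

On the vertical line through $z$, each function $\sigma_j$ with $j\leqslant N(z)$ takes the value $\epsilon$ at least once above $z$ and at least once below. □

## 4. Averages over circles

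If $N$ is small everywhere, the density $\mu$ must be widely spread. We want to deduce that $A$ has many large singular values. For the eigenvalues themselves, such a deduction uses the inequalities of Weyl (1949). By Jensen's formula, those inequalities are the limiting case $\eta\to0$ of the next result.

From now on, $\gamma_1\geqslant\gamma_2\geqslant\cdots\geqslant\gamma_n$ denote the singular values of $A$, in *decreasing* order.

LEMMA 4.1 (truncated Weyl inequality) For all $\rho>0$ and $\eta>0$,

$$\frac1{2\pi}\int_0^{2\pi}\sum_{j=1}^n\log\max\{\sigma_j(\rho e^{\mathrm i\theta}),\eta\}\,\mathrm d\theta\;\leqslant\;\sum_{j=1}^n\log\max\{\rho,\gamma_j+\eta\}.$$

*Proof.* For an $n$-by-$n$ matrix $X$, let $L(X)$ be the sum of $\log\max\{\sigma,\eta\}$ over its singular values $\sigma$. In terms of exterior powers,

$$L(X)=\max_{0\leqslant k\leqslant n}\big\{\log\|\wedge^kX\|+(n-k)\log\eta\big\}.$$

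So the continuous function $L$ is subharmonic on every complex line of matrices.

Take a singular value decomposition $A=Q_1\Gamma Q_2$ with $\Gamma=\operatorname{diag}(\gamma_j)$. Let $W$ be any real diagonal matrix with $W_{jj}>\max\{\rho,\gamma_j+\eta\}$ for each $j$, and define

$$\Psi(C)=\frac1{2\pi}\int_0^{2\pi}L\big(e^{\mathrm i\theta}W^{1/2}CW^{1/2}-\Gamma\big)\,\mathrm d\theta.$$

The quantity to be bounded is $\Psi(C_0)$, where $C_0=\rho W^{-1/2}Q_1^*Q_2^*W^{-1/2}$ is a contraction.

Write $C_0=P_1\operatorname{diag}(c_j)P_2$, with $P_1$ and $P_2$ unitary and $|c_j|\leqslant1$. The function $\Psi$ is continuous and subharmonic in each $c_j$. By the maximum principle, we can move these numbers to the unit circle, one at a time, without decreasing $\Psi$. Hence $\Psi(C_0)\leqslant\Psi(C)$ for some unitary $C$.

We now evaluate $\Psi(C)$. If $\|G\|\leqslant\eta$, the Cauchy–Schwarz inequality gives

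$$|u^*(\Gamma+G)v|^2\leqslant\big(u^*(\Gamma+\eta I)u\big)\big(v^*(\Gamma+\eta I)v\big)$$

for all vectors $u$ and $v$. The matrix $Z_G=W^{-1/2}(\Gamma+G)W^{-1/2}$ therefore has norm less than one. Setting $X_\theta=e^{\mathrm i\theta}W^{1/2}CW^{1/2}-\Gamma$, we see that

$$X_\theta-G=W^{1/2}\big(e^{\mathrm i\theta}C-Z_G\big)W^{1/2}$$

is invertible for every such $G$. So all singular values of $X_\theta$ exceed $\eta$, and

$$L(X_\theta)=\log|\det X_\theta|=\log\det W+\log\big|\det(e^{\mathrm i\theta}I-C^*Z_0)\big|.$$

The eigenvalues of $C^*Z_0$ lie in the open unit disc, so the last term has average zero. Thus $\Psi(C)=\log\det W$. Finally, let each $W_{jj}$ decrease to $\max\{\rho,\gamma_j+\eta\}$. □

## 5. The distance to the derogatory matrices

Our main inequality comes from bounding the circular averages of $U$ below by Section 3 and above by Section 4.

THEOREM 5.1 (majorization) Let $1\leqslant p<n$ and $d=d_p(A)$. Then

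$$\prod_{j=1}^k\left(d\sqrt{\frac{n-j}{2p}}\right)\leqslant\prod_{j=1}^k\left(\gamma_j+\frac d{\sqrt2}\right)\qquad\text{for }k=1,2,\ldots,n.$$

*Proof.* We may assume $d>0$. Take $\epsilon=d$, so that $\eta=d/\sqrt2$, and write $\tau_j=d\sqrt{(n-j)/(2p)}$.

By (2.1), $N\leqslant p$ everywhere. Hence the density $\mu$, whose total mass is $n$, gives the disc $|\zeta|\leqslant r$ a mass of at most $2pr^2/d^2$. For any continuous non-decreasing function $f$ on $[0,\infty)$, it follows that

$$\int f(|\zeta|)\,\mu(\zeta)\,\mathrm d^2\zeta\geqslant\int_0^nf\Big(d\sqrt{t/(2p)}\Big)\,\mathrm dt\geqslant\sum_{j=1}^nf(\tau_j).$$

Choose $f(r)=\log\max\{r,\rho\}$, where $\rho>0$. By (3.2), the left-hand side is then the average of $U$ over the circle $|z|=\rho$. Inequality (3.1) and Lemma 4.1 (truncated Weyl inequality) now give

$$\prod_{j=1}^n\max\{\tau_j,\rho\}\leqslant\prod_{j=1}^n\max\{\gamma_j+\eta,\rho\}.$$

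Set $\rho=\gamma_k+\eta$. The left-hand side is at least $\rho^{n-k}\prod_{j\leqslant k}\tau_j$, and the right-hand side equals $\rho^{n-k}\prod_{j\leqslant k}(\gamma_j+\eta)$. □

To pass to norms, we compare the matrix $R_n$ in (1.1) with the identity. Since $\sqrt j+\sqrt{n-1-j}\geqslant\sqrt{n-1}$, the diagonal entries of $R_n$ have mean at least $\sqrt{n-1}/2$. Averaging over cyclic permutations of these entries shows that every unitarily invariant norm satisfies

$$|||I|||\leqslant\frac2{\sqrt{n-1}}\,|||R_n|||.\tag{5.1}$$

COROLLARY 5.2 (unitarily invariant norms) For $1\leqslant p<n$ and every unitarily invariant norm,

$$\left(1-2\sqrt{\frac p{n-1}}\right)d_p(A)\leqslant\sqrt{2p}\;\frac{|||A|||}{|||R_n|||}.$$

*Proof.* For non-negative non-increasing sequences, inequalities between all partial products imply the same inequalities between partial sums. These in turn imply the inequality for every unitarily invariant norm of the corresponding diagonal matrices (Bhatia, 1997, Chapters II and IV). Theorem 5.1 (majorization) and the triangle inequality therefore give

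$$\frac d{\sqrt{2p}}\,|||R_n|||\leqslant|||A|||+\frac d{\sqrt2}\,|||I|||.$$

Now apply (5.1). □

This bound has a meaning in control. A matrix with an eigenvalue of geometric multiplicity greater than $p$ cannot be controlled by $p$ inputs. So when $n/p$ is large, a single complex perturbation of norm at most $(1+o(1))\sqrt{2p/n}\,\|A\|$ makes $A$ uncontrollable for every $n$-by-$p$ input matrix.

## 6. Extremal matrices

Our examples are built from the creation operator of the harmonic oscillator, the shift with weights $\sqrt1,\sqrt2,\ldots$. Its commutation relation forces a gap of size one in the singular values of every translate, the familiar gap between Landau levels. We join a truncation of this operator to its mirror image, so that the two halves share one small singular value. Raising the weights near the join preserves the gap there.

For a large integer $m$, set

$$r=\lfloor m^{1/3}\rfloor,\qquad\beta=m^{5/6},\qquad K=\{k\in\mathbf Z:|k-m|\leqslant r\}.$$

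For $0\leqslant k\leqslant 2m$, define weights $a_k\geqslant0$ by

$$a_k^2=\begin{cases}\min\{k,2m-k\}+\beta&\text{if }k\in K,\\ \min\{k,2m-k\}&\text{otherwise.}\end{cases}$$

Let $S$ be the matrix of order $2m$ with $Se_k=a_ke_{k+1}$ for $k<2m$ and $Se_{2m}=0$. Let $S_0$ be the same matrix with $\beta$ replaced by zero. Then

$$\|S\|=a_m=\sqrt{m+\beta},\qquad\|S_0\|=\sqrt m,\qquad\|S-S_0\|\leqslant m^{1/3},\tag{6.1}$$

and the non-zero columns of $S-S_0$ are those indexed by $K$.

LEMMA 6.1 (uniform gap) As $m\to\infty$, we have $d_1(S)\geqslant1-o(1)$.

*Proof.* Let $T=zI-S$. We bound $\sigma_2(z)$ below, with all estimates uniform in $z$. The $k$th entry of a vector $\xi$ is written $\xi(k)$.

*Case 1:* $|z|^2\leqslant m+\beta/2$. We may assume $\sigma_2(z)\leqslant1$. Let $u$ and $v$ be unit vectors with $Tv=\sigma u$ and $T^*u=\sigma v$, where $0\leqslant\sigma\leqslant1$. Then

$$a_kv(k)=zv(k+1)-\sigma u(k+1),\qquad a_ku(k+1)=\bar zu(k)-\sigma v(k).$$

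So the numbers $\omega_k=\max\{|v(k)|,|u(k+1)|\}\leqslant1$ satisfy

$$\omega_k\leqslant\frac{|z|}{a_k-1}\max\{\omega_{k-1},\omega_{k+1}\}\qquad\text{for }k\in K.$$

For these $k$ we have $(a_k-1)^2\geqslant m+\beta-O(\sqrt m)$, so the fraction is at most $1-m^{-1/6}/5$ for large $m$. Iterating $r$ times gives $\omega_m\leqslant\exp(-rm^{-1/6}/5)$. Let $\mathcal V$ be the span of orthonormal right singular vectors for $\sigma_1(z)$ and $\sigma_2(z)$. We conclude that

$$a_m|\xi(m)|=o(1)\qquad\text{for all unit vectors }\xi\in\mathcal V.\tag{6.2}$$

Now split $T$ into two blocks of order $m$ and a coupling term:

$$T=(T'\oplus T'')-a_me_{m+1}e_m^*.$$

Direct calculation shows

$$T'^*T'-T'T'^*=\operatorname{diag}\big(a_k^2-a_{k-1}^2\big)_{k=1}^m-a_m^2e_me_m^*.$$

Each difference $a_k^2-a_{k-1}^2$ here is at least one, so

$$\|T'\xi'\|^2\geqslant\|\xi'\|^2-a_m^2|\xi'(m)|^2\qquad\text{for all }\xi'\in\mathbf C^m.\tag{6.3}$$

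In particular, $T'$ has at most one singular value below one. The same holds for $T''$, which becomes the transpose of $T'$ when the basis is reversed.

Since $\mathcal V$ has dimension two, it contains a unit vector $\xi=(\xi',\xi'')$ with $\xi''$ orthogonal to a lowest right singular vector of $T''$. Then $\|T''\xi''\|\geqslant\|\xi''\|$. Together with (6.2) and (6.3), this gives

$$\sigma_2(z)\geqslant\|T\xi\|\geqslant\|(T'\oplus T'')\xi\|-a_m|\xi(m)|\geqslant1-o(1).$$

*Case 2:* $|z|^2>m+\beta/2$. If $|z|\geqslant a_m+1$, then $\sigma_1(z)\geqslant1$, so assume $|z|<a_m+1$. Take any vector $\xi$ with $\xi(m+r+1)=0$, and set $b=T\xi$. For $k\in K$,

$$|\xi(k)|\leqslant\frac{|z|}{a_k}\,|\xi(k+1)|+\frac{|b(k+1)|}{a_k},$$

where $a_k\geqslant\sqrt m$ and $|z|/a_k\leqslant1+O(m^{-1/2})$. For large $m$, any product of at most $2r+1$ of these ratios is less than two. Working down from $k=m+r$, we obtain

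$$|\xi(k)|\leqslant2\sqrt{(2r+1)/m}\;\|b\|\qquad\text{for }k\in K.$$

The part of $\xi$ indexed by $K$ thus has norm $O(m^{-1/6})\|b\|$. Since $|z|-\sqrt m\geqslant m^{1/3}/5$ for large $m$, it follows from (6.1) that

$$\tfrac15m^{1/3}\|\xi\|\leqslant\|(zI-S_0)\xi\|\leqslant\|b\|+\|(S-S_0)\xi\|=O(m^{1/6})\,\|b\|.$$

For large $m$ we therefore have $\|T\xi\|\geqslant\|\xi\|$ on a hyperplane, so $\sigma_2(z)\geqslant1$. □

THEOREM 6.2 (sharpness) The constant $1/2$ in Theorem 3.2 (packing inequality) cannot be replaced by any larger constant independent of $n$. Furthermore, there are non-zero real nilpotent $n$-by-$n$ matrices $A_{n,p}$ such that, as $n/p\to\infty$,

$$d_p(A_{n,p})\geqslant(1-o(1))\,\sqrt{2p}\;\frac{|||A_{n,p}|||}{|||R_n|||},$$

uniformly over all unitarily invariant norms.

*Proof.* For the first statement, take $A=S$, $n=2m$ and $\epsilon=\min\{1,d_1(S)\}$. Then $N\leqslant1$, and $\epsilon\to1$ by Lemma 6.1 (uniform gap). Hence

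$$\int N(z)\,\mathrm d^2z\leqslant\pi\big(\sqrt{m+\beta}+1\big)^2=\big(\tfrac12+o(1)\big)\pi n\epsilon^2.$$

For the second statement, set $m=\lceil n/(2p)\rceil$, and let $B$ be the direct sum of $p$ copies of $S$. Then $B$ has order at least $n$, and $d_p(B)=d_1(S)$ by (2.1). Let $A_{n,p}$ be its trailing $n$-by-$n$ submatrix. Since $B$ is strictly lower triangular, this submatrix is the restriction of $B$ to an invariant subspace. The minimax principle therefore gives

$$d_p(A_{n,p})\geqslant d_p(B)\geqslant1-o(1).$$

The $i$th largest singular value of $S_0$ is $\sqrt{m-\lfloor i/2\rfloor}$. For $i=\lceil j/p\rceil$ we have

$$m-\lfloor i/2\rfloor\leqslant\frac{n-j}{2p}+\frac32.$$

By (6.1), for $j\leqslant n$ the $j$th largest singular value of $B$, and hence of $A_{n,p}$, is at most $\sqrt{(n-j)/(2p)}+2+m^{1/3}$. Using (5.1), we conclude that

$$|||A_{n,p}|||\leqslant\frac{|||R_n|||}{\sqrt{2p}}+(2+m^{1/3})\,|||I|||\leqslant\big(1+O(m^{-1/6})\big)\frac{|||R_n|||}{\sqrt{2p}}.$$

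Combining this with the lower bound on $d_p(A_{n,p})$ completes the proof. □

Corollary 5.2 (unitarily invariant norms) and Theorem 6.2 (sharpness) together prove (1.1). We have not determined the exact maximum for fixed $n$ and $p$. Our upper bounds also allow complex perturbations even when $A$ is real, and we leave open the corresponding problem for real perturbations.

## References

ARMENTIA, G., GRACIA, J.-M. & VELASCO, F. E. (2012) Identical pseudospectra of any geometric multiplicity. *Linear Algebra and its Applications*, **436**, 1683–1688.

BANKS, J., KULKARNI, A., MUKHERJEE, S. & SRIVASTAVA, N. (2021) Gaussian regularization of the pseudospectrum and Davies' conjecture. *Comm. Pure Appl. Math.*, **74**, 2114–2131.

BHATIA, R. (1997) *Matrix Analysis*. New York: Springer.

BURKE, J. V., LEWIS, A. S. & OVERTON, M. L. (2003) Robust stability and a criss-cross algorithm for pseudospectra. *IMA J. Numer. Anal.*, **23**, 359–375.

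BYERS, R. (1988) A bisection method for measuring the distance of a stable matrix to the unstable matrices. *SIAM J. Scientific and Statistical Computing*, **9**, 875–881.

GRACIA, J.-M., DE HOYOS, I. & VELASCO, F. E. (1999) Safety neighbourhoods for the invariants of the matrix similarity. *Linear and Multilinear Algebra*, **46**, 25–49.

HAAGERUP, U. & SCHULTZ, H. (2007) Brown measures of unbounded operators affiliated with a finite von Neumann algebra. *Math. Scand.*, **100**, 209–263.

NOFERINI, V. & POLONI, F. (2026) Matrix nearness problems revisited. arXiv:2610.40313.

ROGERS, C. A. (1964) *Packing and Covering*. Cambridge: Cambridge University Press.

SHAH, R. (2025) The pseudospectrum of random compressions of matrices. arXiv:2501.01418.

VAFA, C. & WITTEN, E. (1984) Eigenvalue inequalities for fermions in gauge theories. *Comm. Math. Phys.*, **95**, 257–276.

WEYL, H. (1949) Inequalities between the two kinds of eigenvalues of a linear transformation. *Proc. Nat. Acad. Sci. USA*, **35**, 408–411.
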